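\documentclass[amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{{\cal K}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\head}[1]{\medskip{\em #1}---}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\pf}{\smallskip\noindent{\em Proof:} }

\begin{document}
\title{Maximum Likelihood, Amortized Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smolin, Gambetta and Smith compute the maximum likelihood state of a
$d$-dimensional system in $O(d^3)$ operations from a complete set of Pauli
measurements with Gaussian noise of equal variance. We allow unequal variances.
Let $\kappa=v_{\max}/v_{\min}$, and let $\gamma$ be the smaller of the averages
of $v_{\max}/v_i$ and $v_i/v_{\min}$. Our randomized algorithm takes
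$\Ot(\sqrt\gamma\,d^3)$ operations, against $\Ot(\sqrt\kappa\,d^3)$ for
accelerated projected gradient descent. For the variances arising from local
Pauli settings, fast matrix multiplication lowers our cost to $\Ot(d^{2.80})$,
against about $d^{3.04}$. We also find the maximum likelihood quantum channel
with a $d\times d$ Choi matrix in $\Ot(d^3)$ operations, or $\Ot(d^{5/2+o(1)})$
with fast multiplication. This second result assumes equal variances, a data
matrix of bounded operator norm, and an input no larger than the output. The
bounds count exact arithmetic operations and are polylogarithmic in the inverse
accuracy. Both rest on an accelerated gradient method whose iterates move little
on every dyadic time scale, so that low-rank updates can replace repeated
diagonalization.
\end{abstract}
\maketitle

{\em Make haste slowly}---Augustus, as reported by Suetonius\\

Some measurements deserve more trust than others, and some facts about an
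experiment are known before any data are taken. The likelihood principle says how
to use both kinds of information, but not how long the calculation will take. In
quantum tomography, where the number of parameters is exponential in the number
of qubits, that is a serious concern.

One case is well understood. Smolin, Gambetta and Smith \cite{SGS} showed that if
all Pauli expectations carry Gaussian noise of the same variance, a single
diagonalization gives the maximum likelihood (ML) state. Their $O(d^3)$ cost falls
to $d^{\omega+o(1)}$ with a fast Pauli transform and fast diagonalization
\cite{diag}, where $\omega\le 9/4$ is the exponent of matrix multiplication
\cite{omega}. They close by raising two further cases, unequal variances and
process tomography. No closed form is known for either.

For unequal variances the standard tool is accelerated projected gradient descent
\cite{Nesterov,APG}. It needs $\Ot(\sqrt\kappa)$ diagonalizations, where $\kappa$
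is the ratio of the largest variance to the smallest. For channels one must
project onto the completely positive trace-preserving maps. Existing methods
diagonalize repeatedly \cite{Knee}, and several settle for a point other than the
nearest one in 2-norm \cite{PLS,BZAF,AST}. General convex optimization gives
rigorous bounds for this projection. When the input and output both have
dimension $\sqrt d$, cutting planes applied to the dual \cite{JLSW} cost
$d^{1+\omega+o(1)}$, or about $d^{3.25}$. Even for a {\em linear} objective with
$\Theta(d)$ sparse constraints, the recent solver of Song and Zhang \cite{SZ}
costs about $d^{2.9}$.

We improve on these bounds in both cases. For states, an average variance ratio
replaces the worst ratio $\kappa$ in the cost with ordinary multiplication. For
channels with equal variances and bounded data, we recover the cubic cost of
\cite{SGS} up to logarithms, and reach the exponent $5/2$ with fast
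multiplication. For states with equal variances we only match the known
$d^{\omega+o(1)}$.

Several ingredients are borrowed. Low-rank maintenance of an inverse, paid for by
counting the eigenvalues that have moved, comes from interior-point methods
\cite{IPM,SZ}. Estimating changing traces along a binary tree comes from
\cite{dyn}. Gains from averaged condition numbers are familiar from variance
reduction \cite{Katyusha}. Our contribution is to make these devices work inside
an accelerated first-order method, which has no central path to keep its iterates
close together.

We first state the two theorems and reduce them to a common subproblem. We then
show how to update the gradient of that subproblem cheaply, give the algorithm,
and add up its cost.

\head{Two reconstruction problems}
Write $\ip XY=\Tr XY$ for Hermitian matrices, $\|\cdot\|_2$ for the
Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm or the length of a
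vector. The positive and negative parts of $Z=Z_+-Z_-$ satisfy $Z_\pm\ge0$.

Exact real arithmetic, comparisons, elementary functions of scalars and Gaussian
samples have unit cost. For $1\le q\le d$, let $M(q)\ge d^2$ bound the cost of a
matrix product with dimensions at most $d,d,q$ in any order, and of inverting a
positive definite $q\times q$ matrix. Ordinary methods give $M(q)=O(d^2q)$. Fast
methods give $M(d)\le d^{9/4+o(1)}$ \cite{omega} and
$M(\lceil\sqrt d\,\rceil)=d^{2+o(1)}$ \cite{rect}. We use these two results only
to quote numerical exponents. The accuracy is $\epsilon$ and the failure
probability is $\zeta$. The notation $\Ot$ hides powers of the logarithms of $d$,
$1/\epsilon$, $1/\zeta$, $\kappa$ and the magnitude of the data.

Let $d=2^n$ and let $\sigma_0=I,\sigma_1,\ldots,\sigma_{d^2-1}$ be the Pauli
strings. For $i\ge1$ we observe $m_i$, the expectation of $\sigma_i$ plus
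independent Gaussian noise of known variance $0<v_i<\infty$. The ML state
$\rho^*$ minimizes $\sum_{i\ge1}(m_i-\Tr\sigma_i\rho)^2/v_i$ over density
matrices. With averages taken over $i\ge 1$, put
\[
\kappa=\frac{v_{\max}}{v_{\min}},\qquad
\gamma=\min\Big\{\mathop{\rm avg}_i\frac{v_{\max}}{v_i},\
\mathop{\rm avg}_i\frac{v_i}{v_{\min}}\Big\},
\qquad\text{so that}\quad 1\le\gamma\le\kappa\le d^2\gamma .
\]

\stmt{Theorem 1}
For any data $m_i$ and variances $v_i$ as above, a density matrix $\rho$ with
$\|\rho-\rho^*\|_2\le\epsilon$ can be found with probability $1-\zeta$ in
\[
\Ot\Big(\sqrt\kappa\;M\big(\lceil d\sqrt{\gamma/\kappa}\,\rceil\big)\Big)
\]
operations. With ordinary multiplication this is $\Ot(\sqrt\gamma\,d^3)$.
\medskip

For example, suppose a fraction $1/\kappa$ of the observables are $\kappa$ times
noisier than the rest, or else $\kappa$ times more precise. Then $\gamma\le2$ and
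the cost stays $\Ot(d^3)$.

As a second example, use the $3^n$ local Pauli settings equally often. A string
with $k$ nonidentity factors is seen in $3^{n-k}$ settings, so in the Gaussian
model its variance is proportional to $3^k$. Then $\kappa=3^{n-1}$ and
$\gamma\le(3/2)^n$, whence $d\sqrt{\gamma/\kappa}=O(\sqrt d)$. Theorem 1 gives the
exponent $2+\log_2\sqrt3<2.80$. Projected gradient descent with fast
diagonalization gives $9/4+\log_2\sqrt3>3.04$.

For channels, let the input $A$ and output $B$ have dimensions $a$ and $b$, and
put $d=ab$. The Choi states of channels form the set
\[
\cC=\{\rho\ge0:\ \Tr_B\rho=I/a\}.
\]
Suppose the Choi state is measured with equal variances in an orthogonal operator
basis with $\Tr\sigma_i\sigma_j=d\delta_{ij}$. As in \cite{SGS}, the ML channel is
then the point $\rho^*\in\cC$ nearest in 2-norm to
$\mu=d^{-1}\sum_im_i\sigma_i$, where $\sigma_0=I$ and $m_0=1$. For Pauli strings
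this change of basis is a tensor power of a $4\times4$ matrix, so it costs
$O(d^2\log d)$ in either direction.

\stmt{Theorem 2}
Let $a\le b$. Given a Hermitian $\mu$ and a number $\nu\ge\max(1,\|\mu\|)$, a Choi
state $\rho\in\cC$ with $\|\rho-\rho^*\|_2\le\epsilon$ can be found with
probability $1-\zeta$ in
\[
\Ot\big(\nu\sqrt d\;M(\lceil\sqrt d\,\rceil)\big)
\]
operations. This is $\Ot(\nu d^3)$ with ordinary multiplication and
$\Ot(\nu d^{5/2+o(1)})$ with fast multiplication. Following \cite{SGS}, we treat
the eigenproblems that occur, all of size $a\times a$, as solved exactly in cubic
time.
\medskip

Under noise of variance $v$ one has $\|\mu\|\le1+O(\sqrt v)$ with high
probability. So $\nu=O(1)$ even when every expectation has an error of order one.

In both theorems it suffices to find a Hermitian $\rho$ within
$\epsilon'=\epsilon/(d+1)$ of $\rho^*$. Projecting it onto the affine space
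$\Tr_B\rho=I/a$, with $a=1$ for states, does not increase the error. After that,
$(\rho+\epsilon'I)/(1+d\epsilon')$ lies in $\cC$ and within $\epsilon$ of
$\rho^*$.

\head{A smoothed minimization}
Both problems have duals containing $\frac12\|Z_+\|_2^2$, as is usual in
semidefinite least squares \cite{Malick}. We smooth this term with the
Chen--Harker--Kanzow--Smale function (see \cite{CT}). For $u>0$ let
\[
x_u(z)=\tfrac12\big(z+\sqrt{z^2+4u^2}\big),\qquad
\psi_u(z)=\tfrac12x_u^2-u^2+u^2\log(x_u/u).
\]
Then $z=x_u-u^2/x_u$, $\psi_u'=x_u$ and $\psi_u''=u^2/[u^2+(x_u-z)^2]\in(0,1)$.
Also $0\le x_u-z_+\le u$ and $0\le x_u^2-z_+^2\le2u^2$, and
$|\log(x_u/u)|\le\log(1+|z|/u)$. Hence
\begin{equation}
|\psi_u(z)-\tfrac12z_+^2|\le u^2\,[1+\log(1+|z|/u)].\label{smooth}
\end{equation}
For Hermitian $Z$ put $X_u=x_u(Z)$ and $R_u=\sqrt{Z^2+4u^2}=X_u+u^2X_u^{-1}$.
Primed matrices are built in the same way from $Z'$. We measure change by the
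Bregman divergence
\[
B_u(Z,Z')=\Tr\psi_u(Z)-\Tr\psi_u(Z')-\ip{X_u'}{Z-Z'} .
\]

\stmt{Lemma 1}
Let $(z_i,|i\rangle)$ and $(z'_j,|j'\rangle)$ be the eigenpairs of $Z$ and $Z'$,
and let $\lambda_k$ be the eigenvalues of $X_u^{-1}X'_u$. Then
\begin{eqnarray}
B_u(Z,Z')&=&\sum_{ij}|\langle i|j'\rangle|^2B_u(z_i,z'_j)\label{mix}\\
&=&\tfrac12\|X_u-X_u'\|_2^2+u^2\sum_k(\lambda_k-1-\log\lambda_k).\label{breg}
\end{eqnarray}
Moreover $B_u(Z,Z')\le\frac12\|Z-Z'\|_2^2$, and $B_u(Z,Z')/u^2$ is nonincreasing
in $u$.

\pf Equation (\ref{mix}) holds because the matrix $|\langle i|j'\rangle|^2$ is
doubly stochastic. Equation (\ref{breg}) follows on substituting
$Z=X_u-u^2X_u^{-1}$, and likewise for $Z'$, in the definition. By (\ref{mix}) the
last two claims reduce to scalars. There they hold because $\psi_u''\le1$ and
because $\psi_u''/u^2$ decreases with $u$. $\Box$

\stmt{Subproblem 1}
Let $Z(y)=C+\sum_iy_iA_i$, where $C$ and the at most $d^2$ matrices $A_i$ are
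Hermitian. Let
\[
f(y)=\tfrac12\|Z(y)_+\|_2^2+h(y)
\]
with $h$ convex and differentiable. Let $\cK$ be a compact convex set of diameter
at most $r$ on which $\|Z(y)\|\le\Lambda$. Given $y_0\in\cK$ with
$f(y_0)\le\min_\cK f+\Delta$, find $y\in\cK$ with $f(y)\le\min_\cK f+\Delta/100$.
\medskip

We assume that $\Sigma=\sum_iA_i^2$ is known. We also assume that $Z(y)$,
$\cA(X)=(\Tr A_iX)_i$, $\nabla h$ and the Euclidean projection onto $\cK$ each
cost $\Ot(d^2)$. For a smoothing level $\tau$ let
\[
F(y)=\Tr\psi_\tau(Z(y))+h(y),\qquad D(y,y')=F(y)-F(y')-\ip{\nabla F(y')}{y-y'} .
\]
Then $\nabla F=\cA(X_\tau)+\nabla h$ and $D(y,y')\ge B_\tau(Z(y),Z(y'))$.

\stmt{Proposition}
Suppose that for all $0<\tau\le\sqrt\Delta/2$ and all $y,y'\in\cK$, with $Z=Z(y)$
and $Z'=Z(y')$,
\begin{equation}
D(y,y')\le\tfrac L2\|y-y'\|^2,\qquad
\Tr[\Sigma(X_\tau-X_\tau')^2]\le s\,B_\tau(Z,Z').\label{hyp}
\end{equation}
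Then, for any integer $1\le q\le d$, Subproblem 1 can be solved with probability
$1-\zeta$ in
\begin{equation}
\Ot\Big(\Big[1+r\sqrt{L/\Delta}+\frac{d+sr^2/\Delta}{q}\Big]M(q)\Big)\label{cost}
\end{equation}
operations. Here $\Ot$ also hides powers of
$\log(2+\Lambda+\|\Sigma\|+L+r+\Delta+1/\Delta)$.
\medskip

We derive the theorems from the Proposition before proving it. The number of calls
is polynomial, so a union bound controls the total failure probability at
logarithmic cost.

\head{Reduction for states}
Let $W$ be a positive definite operator on Hermitian matrices that is diagonal in
the Pauli basis. Let $\rho_W(C)$ minimize $\frac12\ip\rho{W\rho}-\ip C\rho$ over
$\rho\ge0$. It is characterized by
\begin{equation}
\rho\ge0,\qquad S=W\rho-C\ge0,\qquad\ip S\rho=0.\label{kkt}
\end{equation}
We compute it for increasingly general $W$ and then impose the trace condition.
Fix $q=\lceil d\sqrt{\gamma/\kappa}\,\rceil$.

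(i) Suppose $W=1+E$, where the eigenvalues $E_i$ lie in $[0,\kappa/\gamma]$ and
have average at most 1. For Hermitian $y$, expanded in the basis
$\sigma_i/\sqrt d$, consider
\[
f(y)=\tfrac12\|(C+E^{1/2}y)_+\|_2^2+\tfrac12\|y\|_2^2 .
\]
At the minimum, $y=-E^{1/2}\rho$ with $\rho=(C+E^{1/2}y)_+$. Thus
$\rho=(C-E\rho)_+$, which is (\ref{kkt}).

Here $A_i=\sqrt{E_i/d}\,\sigma_i$. Since $\sigma_i^2=I$, we have $\Sigma\le dI$.
By Lemma 1, (\ref{hyp}) holds with $L=1+\kappa/\gamma$ and $s=2d$. If
$f(y_0)\le\min f+\Delta$, strong convexity puts the minimizer in the ball of
radius $\sqrt{2\Delta}$ about $y_0$. Taking this ball as $\cK$, the Proposition
divides $\Delta$ by 100 at cost $\Ot(\sqrt{\kappa/\gamma}\,M(q))$.

We start from $y_0=0$ and $\Delta=1+\|C\|_2^2$, and repeat logarithmically many
times. The final positive part costs $\Ot((d/q)M(q))$ by Lemma 3 below. So
$\rho_W(C)$ costs $\Ot(\sqrt{\kappa/\gamma}\,M(q))$ in all.

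(ii) Suppose the eigenvalues of $W$ lie in $[1,\kappa]$ and have average at most
$\gamma$. Put $W'=W+\gamma$ and $t=\sqrt{1+\gamma}$. In the inner product
$\ip\cdot{W'\cdot}$, the projection onto the positive cone is
$\pi(\xi)=\rho_{W'/\gamma}(W'\xi/\gamma)$, which is covered by (i). We iterate the
Peaceman--Rachford map \cite{PR}
\[
\xi\mapsto(W'+tW)^{-1}\big[(W'-tW)(2\pi(\xi)-\xi)+2tC\big]
\]
from $\xi=0$. The reflection $2\pi-1$ is nonexpansive, and $tW'^{-1}W$ has its
spectrum in $[1/t,t]$. The map therefore contracts by $(t-1)/(t+1)$.

At the fixed point, $\rho=\pi(\xi)$ satisfies $W'(\rho-\xi)=t(W\rho-C)$. By the
definition of $\pi$, the left side is positive semidefinite and orthogonal to
$\rho$. Hence $\rho=\rho_W(C)$. Errors in evaluating $\pi$ accumulate by at most a
factor $O(t)$ in the $W'$-norm. So $\Ot(\sqrt\gamma)$ iterations suffice, at total
cost $\Ot(\sqrt\kappa\,M(q))$.

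(iii) Suppose instead that $\kappa W^{-1}$ satisfies the hypothesis of (ii).
Exchanging the roles of $\rho$ and $S$ in (\ref{kkt}) gives
$S=\rho_{\kappa W^{-1}}(-\kappa W^{-1}C)$. We recover $\rho_W(C)=W^{-1}(S+C)$ at
the same cost.

(iv) Give $W$ the eigenvalues $v_{\max}/v_i$ for $i\ge1$. On $\sigma_0$ use the
eigenvalue $1$ if the first average defines $\gamma$, and $\kappa$ otherwise. Then
(ii) or (iii) applies. The ML state minimizes $\ip{\rho-\mu}{W(\rho-\mu)}$ over
density matrices. It therefore equals $\rho_\lambda=\rho_W(W\mu+\lambda I)$ at the
Lagrange multiplier $\lambda^*=\ip{W(\rho^*-\mu)}{\rho^*}$, which satisfies
$|\lambda^*|\le\bar\lambda=\kappa(1+\|\mu\|_2)$. Two solutions of (\ref{kkt}),
for any two values of $C$, obey $\ip{S-S'}{\rho-\rho'}\le0$. It follows that
\[
d^{-1}(\Tr\rho_\lambda-1)^2\le\|\rho_\lambda-\rho^*\|_2^2
\le(\lambda-\lambda^*)(\Tr\rho_\lambda-1).
\]
Bisect on $[-\bar\lambda,\bar\lambda]$, computing each trace to within $\eta$, and
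stop when the computed value is within $2\eta$ of 1. Until then the sign of
$\lambda-\lambda^*$ is read off correctly. Since
$|\Tr\rho_\lambda-1|\le d|\lambda-\lambda^*|$, the search ends after
$O(\log(d\bar\lambda/\eta))$ steps, with
$\|\rho_\lambda-\rho^*\|_2^2\le6\bar\lambda\eta$. A polynomially small $\eta$
gives Theorem 1. $\Box$

\head{Reduction for channels}
We identify an operator $Y$ on the input with $Y\otimes I$. Let
\[
Z=\mu-Y,\qquad f(Y)=\tfrac12\|Z_+\|_2^2+\tfrac1a\Tr Y,\qquad
\phi(\rho)=\ip\mu\rho-\tfrac12\|\rho\|_2^2 .
\]
Traces and 2-norms of input operators alone are taken in dimension $a$. The point
$\rho^*$ maximizes $\phi$ on $\cC$. For any $\rho'\in\cC$ we have
$\Tr Y/a=\ip Y{\rho'}$, and so
\begin{equation}
f(Y)-\phi(\rho')=\tfrac12\|Z_+-\rho'\|_2^2+\ip{Z_-}{\rho'}.\label{gap}
\end{equation}
It thus suffices to make the {\em gap} $f(Y)-\phi(\rho^*)$ small. Since
$-\nu-\frac12\le\phi(\rho^*)\le\nu$, the gap at $Y=\nu I$ is at most $3\nu$.

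The function $f$ is not strongly convex, and $Y$ may have a few large eigenvalues.
We handle both difficulties by rescaling about the current point. Let $Y_0$ have
gap at most $\Delta\le3\nu$. Then $f(Y_0)\le4\nu$, so $\Tr Y_0\le4\nu a$. If the
least eigenvalue of $Y_0$ is $-\nu-t$ with $t>0$, then
$t^2/2-t-\nu\le f(Y_0)\le4\nu$, which forces $t\le5\nu$. Hence $N=7I+Y_0/\nu$
satisfies $N\ge I$ and $\Tr N\le11a$. We use the variable $V$ given by
\[
Y=Y_0+N^{1/2}VN^{1/2},\qquad
\cK=\{V:\ \|V\|\le\nu/2,\ \|V\|_2^2\le a\nu\Delta\}.
\]
Writing $8\nu-Z=(\nu-\mu)+(Y+7\nu)$ shows that on $\cK$
\begin{equation}
\tfrac\nu2N\le8\nu-Z\le4\nu N,\qquad Z_+\le8\nu,\qquad Z_-\le4\nu N.\label{box}
\end{equation}
In particular $\Lambda=O(\nu a)$. To project onto $\cK$, multiply the eigenvalues
by $t$ and clip them to $[-\nu/2,\nu/2]$, using the largest $t\le1$ that meets the
2-norm bound. This costs $O(a^3)$, and $Z$ and $\cA$ cost $O(d^2+a^3)=O(d^2)$.

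\stmt{Lemma 2}
On this $\cK$, (\ref{hyp}) holds with $L=O(b)$ and $s=O(a)$. The least gap on
$\cK$ is at most $\frac{47}{48}\Delta$.

\pf Let $c=9\nu$. Since $\tau\le\sqrt\Delta/2\le\nu$, (\ref{box}) gives
$X_\tau\le c$ and $c-Z\ge\nu N/2$. Take eigenvalues $z,z'$ of $Z,Z'$, and put
$x=x_\tau(z)$ and $x'=x_\tau(z')$. Note that $c-z\le c+\tau^2/x$.

For the first hypothesis, $x-x'=\Omega\,(z-z')$ with $\Omega=xx'/(xx'+\tau^2)$,
and
\[
(c-z)(c-z')\,\Omega\le\frac{(cx+\tau^2)(cx'+\tau^2)}{xx'+\tau^2}\le3c^2 .
\]
Here $h$ is affine, so $D=B_\tau$. Expanding in the two eigenbases,
\[
D\le\ip{X_\tau-X_\tau'}{Z-Z'}
\le3c^2\Tr[(c-Z)^{-1}(Z-Z')(c-Z')^{-1}(Z-Z')]\le972\,b\,\|V-V'\|_2^2 .
\]

For the second hypothesis, apply
$\lambda-1-\log\lambda\ge(\lambda-1)^2/[2\max(1,\lambda)]$ at $\lambda=x'/x$. With
the scalar case of (\ref{breg}) this gives
\[
(c-z)(x-x')^2\le c(x-x')^2+\tau^2x(\lambda-1)^2\le2cB_\tau(z,z').
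\]
By (\ref{mix}), $\Tr[(c-Z)(X_\tau-X'_\tau)^2]\le2cB_\tau(Z,Z')$. The $A_i$ are
$-N^{1/2}E_iN^{1/2}$ for an orthonormal Hermitian basis $E_i$ on the input. Hence
$\Sigma=(\Tr N)N\le(22a/\nu)(c-Z)$, and $s=396a$ works.

For the last claim, let $\bar V$ minimize $f$ on $\cK$, and let $\rho=Z_+$ there.
Put
\[
N'=aN^{1/2}(\Tr_B\rho)N^{1/2},\qquad\Theta=\sqrt N-\sqrt{N'},\qquad
\beta=\|\Theta\|_2^2/a .
\]
The gradient at $\bar V$ is $G=(N-N')/a$. We show that a small $\beta$ means a
small gap, while a large $\beta$ means that $f$ has decreased substantially.

The matrix $K=N^{-1/2}\sqrt{N'}$ satisfies $KK^\dagger=a\Tr_B\rho$. Hence
$\rho=K\rho'K^\dagger$ for some $\rho'\in\cC$; this is a variant of the partial
normalization used in \cite{BZAF,AST}. (If $K$ is singular, replace $\rho$ by
$\rho+tI$ and let $t\to0$, using compactness of $\cC$.) With $\Psi=\sqrt{\rho'}$
we have
\[
Z_-K\Psi=0,\qquad\Psi-K\Psi=N^{-1/2}\Theta\Psi,\qquad\|\Theta\Psi\|_2^2=\beta .
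\]
Then (\ref{box}) gives $\ip{Z_-}{\rho'}\le4\nu\beta$ and
\[
\|\rho'-\rho\|_2\le\|\Psi-K\Psi\|_2(\|\Psi\|+\|K\Psi\|)\le\sqrt\beta\,(1+\sqrt{8\nu}).
\]
By (\ref{gap}) and $\phi(\rho')\le\phi(\rho^*)$, the gap at $\bar V$ is at most
$12\nu\beta$. If $\nu\beta\le\Delta/24$ we are done.

Otherwise we follow Powers and St\o rmer \cite{PS}. Let
$\Xi=\sqrt N+\sqrt{N'}$, so that $\Xi\ge I$, $\Xi\ge\pm\Theta$ and
$N-N'=\frac12(\Theta\Xi+\Xi\Theta)$. A unit eigenvector $e$ of $\Theta$ with
eigenvalue $\theta$ has $\langle e|N-N'|e\rangle=\theta\langle e|\Xi|e\rangle$ and
$\langle e|\Xi|e\rangle\ge\max(1,|\theta|)$. Clipping the eigenvalues of $\Theta$
to $[-1,1]$ therefore gives a matrix $\bar\Theta$ with
$\ip G{\bar\Theta}\ge\beta$. For $t=\min(\nu/2,\sqrt{\nu\Delta/\beta})$ the point
$-t\bar\Theta$ lies in $\cK$. By convexity and the optimality of $\bar V$, the
decrease of $f$ from $V=0$ to $\bar V$ is at least
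\[
-\ip G{\bar V}\ge t\ip G{\bar\Theta}\ge\min(\nu\beta/2,\sqrt{\nu\beta\Delta})
\ge\Delta/48 .\qquad\Box
\]

One call to Subproblem 1 thus lowers the gap bound from $\Delta$ to $0.99\Delta$.
With $r^2=4a\nu\Delta$ we have $r\sqrt{L/\Delta}=O(\sqrt{\nu d})$ and
$sr^2/\Delta=O(\nu a^2)=O(\nu d)$. Take $q=\lceil\sqrt d\,\rceil$ in
(\ref{cost}), make $O(\log(\nu d/\epsilon))$ calls, and evaluate $Z_+$ by Lemma 3.
This gives Theorem 2. $\Box$

\head{Low-rank form for the updates}
It remains to prove the Proposition. Fix $\tau$ and $q$. Say that a computation
has {\em width} $k$ if it costs $\Ot((1+k/q)M(q))$. By splitting into blocks of
size $q$, a product with dimensions $d,d,k$ has width $k$. So does the inversion
of a positive definite $k\times k$ matrix with $k\le d$, by block elimination.

In place of an eigendecomposition of $Z$ we store a {\em ladder}: Hermitian
matrices $P_u$, for $u=\tau,2\tau,4\tau,\ldots$, such that
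\[
\|R_u^{1/2}P_uR_u^{1/2}-I\|\le\eta\le\tfrac12 .
\]
We call $\eta$ its error. For $u\ge\Lambda$ we always take $P_u=I/(2u)$, which has
error below $1/8$. So only $\Ot(1)$ rungs are stored. Similar chains of
regularized matrices are used in spectral sparsification \cite{chain}.

\stmt{Lemma 3}
Given the rungs above $u$, fixed Hermitian approximations to $R_u^{\pm1/2}$,
$R_u^{-1}$ and $X_u$ can be applied to $k$ vectors with width $k$. The dependence
on the tolerance is polylogarithmic. In particular, a ladder of error $1/8$ and
approximations to $X_\tau$ and $Z_+$ can be computed from scratch with width $d$.

\pf All four matrices are polynomials in $Z$ and $R_u^{-1/2}$, and we may take
Hermitian parts. So it suffices to treat
\[
R_u^{-1/2}=\frac1{\sqrt2\,\pi}\int_{-\infty}^\infty e^{3t/4}(Z^2+4u^2+e^t)^{-1}\,dt .
\]
For each eigenvalue the integrand is analytic in $|{\rm Im}\,t|\le\pi/2$. There
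its modulus is at most $\sqrt2$ times its value at ${\rm Re}\,t$. The trapezoidal
rule with step $1/\ell$ thus has relative error $O(e^{-\pi^2\ell})$
\cite[Theorem 5.1]{TW}. The tails decay exponentially, so $\Ot(1)$ nodes suffice.

Each node requires $A^{-1}(A^{-1})^\dagger$, where $A=Z+i\theta$ and
$\theta\ge2u$. Choose the rung $u'$ with $u'\le\theta<2u'$; it lies above $u$.
Since $|A|\le R_{u'}\le2|A|$, the matrix $P=P_{u'}$ satisfies
$\frac14|A|^{-1}\le P\le\frac32|A|^{-1}$. As $A$ is normal, the singular values of
$P^{1/2}AP^{1/2}$ lie in $[\frac14,\frac32]$. Hence $Q=I-\frac49PA^\dagger PA$ is
similar, through $P^{1/2}$, to a Hermitian matrix with spectrum in
$[0,\frac{35}{36}]$. The series
\[
A^{-1}=\tfrac49\sum_{j\ge0}Q^jPA^\dagger P
\]
can be cut off after $\Ot(1)$ terms and applied one factor at a time.

To build a ladder, work downward from $u\ge\Lambda$, applying the approximation to
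$R_u^{-1}$ to the identity matrix. To get $Z_+$, use a small $\tau$ and
$\|X_\tau-Z_+\|\le\tau$. $\Box$

\medskip
In the next two lemmas $\|Z\|,\|Z'\|\le\Lambda$, and $B$ denotes the smaller of
$B_\tau(Z,Z')$ and $B_\tau(Z',Z)$. The procedures do not need to know $B$. Each
succeeds within the stated width with probability $1-\zeta$. All Gaussian vectors
are standard complex ones and are drawn afresh.

\stmt{Lemma 4}
Let $1/\delta=\Ot(1)$ and $\frac18\le\eta\le\frac12-5\delta$. A ladder for $Z$ of
error $\eta$ can be turned into a ladder for $Z'$ of error $\eta+5\delta$ with
width $B/\tau^2$.

\pf We work downward, so that Lemma 3 is available for $Z'$ at the current rung
$u$. We drop the subscript $u$.

First we count the directions that need repair. Outside $[e^{-\delta},e^\delta]$ we
have $\lambda-1-\log\lambda\ge\delta^2/3$. By Lemma 1, the number $k_0$ of
eigenvalues of $X^{-1}X'$ outside this interval is at most $3B/(\delta\tau)^2$.
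Either order of the arguments may be used, because exchanging them inverts the
eigenvalues. So $X'$ differs by rank $k_0$ from a matrix $\bar X$ with
$e^{-\delta}X\le\bar X\le e^\delta X$. Then $R'=X'+u^2X'^{-1}$ differs by rank at
most $2k_0$ from $\bar R=\bar X+u^2\bar X^{-1}$, and
$e^{-\delta}R\le\bar R\le e^\delta R$. In particular
$\|P^{1/2}\bar RP^{1/2}-I\|\le\eta+7\delta/4$.

The matrix $K_0=R'^{1/2}PR'^{1/2}-I$ has the same spectrum as
$P^{1/2}R'P^{1/2}-I$. Lemma 3 lets us apply a fixed Hermitian $K$ with
$\|K-K_0\|\le\delta/4$. Including a tiny random multiple of $I$ makes $K$
invertible almost surely. By Weyl's inequalities, at most $2k_0$ eigenvalues of $K$
exceed $\theta=\eta+2\delta$ in modulus.

We find them with the randomized range finder \cite{HMT}. For $k=1,2,4,\ldots$,
capped at $d$, draw a $d\times k$ Gaussian matrix $G$. With
$\ell=O(\delta^{-1}\log(d/\zeta))$ sufficiently large, put
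\[
H=K^\ell G,\qquad\Pi=H(H^\dagger H)^{-1}H^\dagger,\qquad E=(I-\Pi)K(I-\Pi).
\]
If $k=d$ then $E=0$. Suppose $2k_0\le k<d$. Let the columns of $U_1$ be the $k$
eigenvectors of $K$ whose eigenvalues have largest modulus, let $U_2$ hold the
others, and let $G_i=U_i^\dagger G$. From $(I-\Pi)K^\ell G=0$ we get
$(I-\Pi)K^\ell U_1=-(I-\Pi)K^\ell U_2G_2G_1^{-1}$. Jensen's inequality gives
$\|Kv\|^\ell\le\|K^\ell v\|$ for unit vectors $v$, and therefore
\[
\|E\|^\ell\le\|(I-\Pi)K^\ell\|\le\theta^\ell(1+\|G_2\|\,\|G_1^{-1}\|).
\]
With the required probability the last factor is polynomial in $d/\zeta$. Then
$\|E\|\le\theta+\delta$.

For every $k$ we test $E$ with a Gaussian vector $\xi$. With the required
probability, $\|E^\ell\xi\|^{1/\ell}$ is within a factor $1+\delta$ of $\|E\|$. We
stop when it is at most $(1+\delta)(\theta+\delta)$. This happens with
$k=O(1+k_0)$, and it certifies $\|E\|\le\eta+4.5\delta$. Now set
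\[
P'=P-R'^{-1/2}(K-E)R'^{-1/2},\qquad\text{so that}\qquad
R'^{1/2}P'R'^{1/2}-I=K_0-K+E .
\]
The error is at most $\eta+4.75\delta$, which leaves room for the tolerance in
$R'^{-1/2}$. The matrix $K-E=\Pi K+(I-\Pi)K\Pi$ has a factorization of rank at
most $2k$. Hence every step has width $k$. $\Box$

\stmt{Lemma 5}
Assume (\ref{hyp}), and let $Z=Z(y)$ and $Z'=Z(y')$ with $y,y'\in\cK$. Given
ladders for both, the vector $\cA(X_\tau'-X_\tau)$ can be estimated to Euclidean
error $e$ with width $sB/e^2$.

\pf We use Hutchinson's estimator on the difference, as in \cite{dyn}. Let $E$ be
the approximation to $X'_\tau-X_\tau$ from Lemma 3. Choose its tolerance so that
$\cA(E)$ is within $e/4$ of the target and $\chi=\Tr\Sigma E^2\le2sB+e^2$.

For Gaussian $\xi$, the vector
$\cA(\frac12E\xi\xi^\dagger+\frac12\xi\xi^\dagger E)$ has entries
${\rm Re}\,\xi^\dagger A_iE\xi$. Its mean is $\cA(E)$, and its total variance is
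at most $\sum_i\|A_iE\|_2^2=\chi$. By Bernstein's inequality, $\Ot(1)$ samples of
$\xi^\dagger E\Sigma E\xi$ determine $\chi$ within a factor 2. We may thus choose
$k=O(1+\chi/e^2)$ such that an average of $k$ samples is within $e/4$ of $\cA(E)$
with probability $3/4$. Summing the matrices first and applying $\cA$ once, this
has width $k$.

Form $\Ot(1)$ independent averages, and return one that is within $e/2$ of more
than half of them. With the required probability it exists and is within $3e/4$
of $\cA(E)$. $\Box$

\head{Amortized algorithm for Subproblem 1}
Lemmas 4 and 5 let us {\em move} a ladder and an estimate of $\cA(X_\tau)$ from
one point to another, at a price set by the Bregman divergence. Each move adds
error, so every iterate must be reachable in few moves. Some moves must therefore
span many iterations, and their divergences must still have a small sum. We
arrange this by letting the accelerated method \cite{Nesterov} average over
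earlier iterates at dyadic lags.

Let $j(t)$ be the largest $j$ such that $2^j$ divides $t$.

\begin{enumerate}
\item Let $\tau$ be the largest power of 2 with
$d\tau^2[1+\log(1+\Lambda/\tau)]\le\Delta/400$. Take the least $J\ge1$ such that
$T=2^J\ge\Gamma r\sqrt{L/\Delta}$, where $\Gamma=800(J+1)$. Put
$\alpha=\Gamma/T$, $\delta=1/(40J)$ and $e=\Delta/[(2J+1)\Gamma r]$.
\item Set $w_0=y_0$. At $y_0$, compute a ladder of error $1/8$, and $\cA(X_\tau)$
to within $e$. Perform steps 3--6 for $t=1,\ldots,T$.
\item Let $\lambda_{t0}=1+\alpha(t-1)$, let $\lambda_{tj}=1$ for $1\le j\le j(t)$,
and let $n_t=1+\alpha t+j(t)$. Form the convex combination
\[
p_t=\frac1{n_t}\Big(\alpha w_{t-1}+\sum_{j=0}^{j(t)}\lambda_{tj}\,y_{t-2^j}\Big).
\]
\item Move a copy of the data stored at $y_{t-2^{j(t)}}$ to $p_t$. Add
$\nabla h(p_t)$ to obtain an estimate $g_t$ of $\nabla F(p_t)$.
\item Let $w_t$ be the projection of $w_{t-1}-g_t/(2L\alpha)$ onto $\cK$. Set
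$y_t=p_t+(\alpha/n_t)(w_t-w_{t-1})$.
\item Move the data from $p_t$ to $y_t$ and store them.
\item Output $y_T$.
\end{enumerate}

All these points lie in $\cK$, because $y_t$ is the combination in step 3 with
$w_t$ in place of $w_{t-1}$. By (\ref{smooth}), $|F-f|\le\Delta/400$ on $\cK$. Let
$y^*$ minimize $F$ on $\cK$ and put $\Delta_t=F(y_t)-F(y^*)$. Then
$\Delta_0\le2\Delta$.

\stmt{Lemma 6}
If $\|g_t-\nabla F(p_t)\|\le\Delta/(\Gamma r)$ for all $t$, then
\begin{equation}
\Gamma\Delta_T+\sum_{t=1}^T\Big[D(y_t,p_t)+\sum_{j=0}^{j(t)}D(y_{t-2^j},p_t)\Big]
\le4(J+1)\Delta .\label{main}
\end{equation}

\pf The function $y\mapsto F(y)-D(y,p_t)$ is affine. Evaluating it on the convex
combination $y_t$ gives
\[
n_t[F(y_t)-D(y_t,p_t)]=\sum_j\lambda_{tj}[F(y_{t-2^j})-D(y_{t-2^j},p_t)]
+\alpha[F(w_t)-D(w_t,p_t)] .
\]
By convexity, the last bracket is at most
$F(y^*)+\ip{\nabla F(p_t)}{w_t-y^*}$. Replacing the gradient by $g_t$ costs at
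most $\Delta/\Gamma$. The projection in step 5 gives
\[
\ip{g_t}{w_t-y^*}\le L\alpha\big(\|w_{t-1}-y^*\|^2-\|w_t-y^*\|^2-\|w_t-w_{t-1}\|^2\big).
\]
Also $2n_tD(y_t,p_t)\le L\alpha^2\|w_t-w_{t-1}\|^2$, by (\ref{hyp}) and
$n_t\ge1$. Combining these,
\begin{eqnarray*}
\lefteqn{n_t\Delta_t+n_tD(y_t,p_t)+\sum_j\lambda_{tj}D(y_{t-2^j},p_t)}\\
&&\le\sum_j\lambda_{tj}\Delta_{t-2^j}
+L\alpha^2\big(\|w_{t-1}-y^*\|^2-\|w_t-y^*\|^2\big)+\Delta/T .
\end{eqnarray*}
Now sum over $t$. For $0<i<T$, the term $\Delta_i$ occurs on the right exactly at
the times $t=i+2^j$ with $0\le j\le j(i)$. Its total coefficient there is
$1+\alpha i+j(i)=n_i$, so it cancels. The term $\Delta_0$ has coefficient $J+1$.
What remains on the right is at most
$2(J+1)\Delta+L\alpha^2r^2+\Delta\le4(J+1)\Delta$. Finally, $n_T\ge\Gamma$, and
all $n_t$ and $\lambda_{tj}$ are at least 1. $\Box$

\head{Cost of the algorithm}
Give each move failure probability $\zeta/(2T)$, conditional on the past, and
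suppose all moves succeed. Passing from $t$ to $t-2^{j(t)}$ deletes a 1 from the
binary expansion of $t$. Every point is therefore at most $2J$ moves from $y_0$.
All ladders have error at most $\frac18+10J\delta=\frac38$, and all gradient errors
are at most $(2J+1)e=\Delta/(\Gamma r)$. So Lemma 6 applies. It gives
$\Delta_T\le\Delta/200$, and hence $f(y_T)\le\min_\cK f+\Delta/100$.

Each of the $2T$ moves has its $B$ bounded by a different term of (\ref{main}). The
values of $B$ thus sum to $\Ot(\Delta)$. By Lemmas 4 and 5, the widths of all the
moves sum to
\[
\Ot(\Delta/\tau^2+s\Delta/e^2)=\Ot(d+sr^2/\Delta).
\]
Step 2 has width $d$, and steps 3 and 5 cost $\Ot(d^2)$ per iteration. Since
$T=\Ot(1+r\sqrt{L/\Delta})$, the total is (\ref{cost}). This proves the
Proposition, and with it both theorems. $\Box$

\head{Discussion}
Up to logarithms, the algorithm for states takes as many iterations as accelerated
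gradient descent. The saving lies in the cost of an iteration. For local Pauli
settings, and for channels with $a=b$ and $\nu=O(1)$, fast multiplication makes
the average iteration cost $d^{2+o(1)}$, almost linear in the size of the matrix.
A further polynomial gain along these lines would need fewer iterations, or
iterations that do not read the whole matrix.

Some restrictions remain. The parameter $\gamma$ forgives a few very noisy
observables or a few very precise ones, but not both at once. Theorem 2 treats
equal variances only, and its cost grows linearly with $\nu$. We have counted
exact arithmetic operations, and make no claim about floating-point stability or
about speed on small systems. It is open whether the ML channel can be found in
$d^{\omega+o(1)}$ operations, as the ML state with equal variances can.

\end{document}
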